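# Set-packing facets of a time-indexed formulation: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-indexed polytope for scheduling $n\ge 2$ jobs with time-dependent processing times, over a timespan of at least $(n+6)p_{\max}$ periods. We give a short proof of the theorem of Berghman and Spieksma that, nonnegativity aside, every facet-defining inequality with 0/1 coefficients and right-hand side 1 is a capacity constraint or a Generalized Sousa–Wolsey inequality. We also determine exactly which of these inequalities define facets. This corrects the published conditions, which are not sufficient.

## 1. Introduction

A set $J$ of $n$ jobs must be processed on one machine, one at a time and without preemption. Each job starts in a period of $T=\{1,\dots,|T|\}$, and may end after period $|T|$. If job $j$ starts in period $s$, it costs $c_{j,s}$ and takes $p_{j,s}$ periods, where $p_{j,s}$ is a positive integer. The starting periods for which job $j$ is running in period $t$ form the set

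$$A_{j,t}=\{s\in T:\ s\le t\le s+p_{j,s}-1\}.$$

With $x_{j,s}=1$ meaning that job $j$ starts in period $s$, the time-indexed formulation reads

$$\min\ \sum_{j\in J}\sum_{s\in T}c_{j,s}x_{j,s}\tag{1}$$

subject to

$$\sum_{s\in T}x_{j,s}=1\qquad\forall j\in J,\tag{2}$$

$$\sum_{j\in J}\sum_{s\in A_{j,t}}x_{j,s}\le 1\qquad\forall t\in T,\tag{3}$$

$$x_{j,s}\in\{0,1\}\qquad\forall j\in J,\ \forall s\in T.\tag{4}$$

Let $P$ be the convex hull of the solutions of (2)–(4), and let $p_{\max}=\max_{j,s}p_{j,s}$. For $K\subseteq J\times T$ we write $x(K)=\sum_{v\in K}x_v$, and we call $x(K)\le1$ a *set-packing inequality*.

### 1.1. Motivation and literature

Berghman and Spieksma [1] introduced the Generalized Sousa–Wolsey (GSW) inequalities for $P$. Each is specified by a job $i$ and periods $t_1<t_2$; see (5) below. Their main result, stated for $|T|\ge(n+6)p_{\max}$, has two parts.

* **(A)** [1, Theorem 5] A GSW inequality defines a facet if some job other than $i$, when started at $t_1$, ends at $t_2$.
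* **(B)** [1, Theorem 6] Every facet-defining set-packing inequality is a constraint (3) or a GSW inequality.

Earlier work concerns fixed processing times. The original inequalities are due to Sousa and Wolsey [4], and Crama and Spieksma [2] studied jobs of equal length. Van den Akker et al. [5] characterized the facets with integral coefficients and right-hand side 1 or 2 for the polytope of *partial* schedules, in which jobs may be omitted. They also gave conditions under which these facets carry over to complete schedules.

Closest to our approach is the work of Waterer et al. [6]. They simplified the proofs for partial schedules by viewing these as node packings in a graph. The facets with right-hand side 1 then correspond to maximal cliques, as in Padberg's theorem [3]. We take the clique viewpoint from [3,6]. It does not by itself decide which inequalities define facets of $P$, since $P$ is only a face of the node packing polytope.

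We also use the standard technique, found in [1], of comparing two schedules to equate coefficients. No result of these papers is assumed below.

### 1.2. Our results

We assume $|T|\ge(n+6)p_{\max}$, as in [1], and $n\ge2$. (For $n=1$, $P$ is a simplex and there are no GSW inequalities.) The proof rests on two facts about sets $K$ that involve at least two jobs.

First, $x(K)\le1$ defines a facet of $P$ itself exactly when $K$ is a maximal clique (Theorem 2). One exchange argument proves this. It replaces the dimension computation and the eight families of coefficient identities (6)–(13) of [1], and it needs no passage through the polytope of partial schedules.

Second, two latest-starting members of a clique directly specify a constraint (3) or a GSW inequality that contains it (Lemma 6). This replaces the case analysis of "disjoint jobs" in [1].

We obtain (B) in Theorem 7. One exception, left implicit in [1], has to be stated: by (2), a nonnegativity constraint can be rewritten as a set-packing inequality.

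Statement (A) is false as printed, as an example in Section 2 shows. In its place we prove a necessary and sufficient condition for an arbitrary GSW inequality to define a facet (Theorem 4). This establishes (A) in every case in which it is true (Corollary 5).

## 2. The Generalized Sousa–Wolsey inequalities

A *placement* of job $j$ is a pair $(j,s)$ with $s\in T$. It *starts* at $s$, *ends* at $s+p_{j,s}-1$, and occupies the interval of periods $[s,s+p_{j,s}-1]$. A job *can end* at $t$ if one of its placements ends at $t$.

Two placements are *compatible* if they belong to different jobs and their intervals are disjoint. A *schedule* is a set of $n$ pairwise compatible placements. Two overlapping intervals share the later of their starting periods, which lies in $T$. Hence the solutions of (2)–(4) are exactly the incidence vectors of schedules, and we identify the two.

A *clique* is a set of placements no two of which are compatible. If $K$ is a clique, then $x(K)\le1$ is valid for $P$. A *partner* of a placement $v$ is a member of $K$ compatible with $v$. Thus a clique $K$ is maximal under inclusion if and only if every placement outside $K$ has a partner.

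For $i\in J$ and $t_1\le t_2$ in $T$, let $K(i,t_1,t_2)$ consist of

* the placements of job $i$ whose interval **meets** $[t_1,t_2]$, and
* the placements of the other jobs whose interval **contains** $[t_1,t_2]$.

This is a clique: of two members belonging to different jobs, one contains $[t_1,t_2]$ and the other meets it. The resulting valid inequality is

$$\sum_{j\ne i}\ \sum_{s\in A_{j,t_2},\ s\le t_1}x_{j,s}+\sum_{s\in A_{i,t_1}}x_{i,s}+\sum_{s=t_1+1}^{t_2}x_{i,s}\le1.\tag{5}$$

For $t_1=t_2$ it is a constraint (3). Following [1], put

$$R_{i,t_2}=\{s\in T: s<t_2,\ \ s+p_{j,s}-1\ge t_2\text{ for some }j\ne i\},$$

$$R^{=}_{i,t_2}=\{s\in T: s<t_2,\ \ s+p_{j,s}-1= t_2\text{ for some }j\ne i\}.$$

The *GSW inequalities* are the inequalities (5) with $t_1\in R_{i,t_2}$. The hypothesis of (A) is $t_1\in R^=_{i,t_2}$.

The length of the timespan enters only through the next lemma. A schedule *avoids* a placement if it leaves all periods of that placement idle.

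**Lemma 1.** *Let $|T|\ge(n+6)p_{\max}$. Given at most three placements, there is a schedule that avoids them all.*

**Proof.** Take $n+6$ successive blocks of $p_{\max}$ consecutive periods in $T$. Each given placement meets at most two blocks, so at least $n$ blocks are untouched. Give each job its own untouched block, and start it in the first period of that block. $\square$

If a schedule $S$ avoids $u$, then moving the job of $u$ to the placement $u$ gives a schedule, denoted $S[u]$. If $S$ avoids two compatible placements $u$ and $v$, then moving both jobs gives a schedule $S[u,v]$. So every placement, and every compatible pair, lies in a schedule. In particular, $x(K)\le1$ is valid only if $K$ is a clique.

**Theorem 2.** *Let $|T|\ge(n+6)p_{\max}$, and let $K$ contain placements of at least two jobs. Then $x(K)\le1$ defines a facet of $P$ if and only if $K$ is a maximal clique.*

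**Proof.** We may assume that $K$ is a clique. Let $F(K)=\{x\in P:x(K)=1\}$. Take a schedule avoiding two members of $K$ of different jobs. Each of its placements is compatible with one of the two, and so lies outside $K$. Hence $F(K)\ne P$.

If $K\cup\{v\}$ is a larger clique, then a schedule containing $v$ shows that $F(K)\subsetneq F(K\cup\{v\})$. The latter face is also proper, so $F(K)$ is not a facet.

Now let $K$ be maximal, and let $\alpha x=\beta$ hold on $F(K)$. We have the following exchange rule:

$$\text{if placements }v,w\text{ of one job have a common partner }u,\text{ then }\alpha_v=\alpha_w.\tag{6}$$

Indeed, if $S$ avoids $u,v,w$, then $S[u,v]$ and $S[u,w]$ both lie in $F(K)$, and they differ only in that $w$ replaces $v$.

Let $v,v'\notin K$ be placements of a job $j$. By maximality they have partners $u,u'$, neither of which belongs to job $j$. In a schedule avoiding $u$ and $u'$, the placement $w$ of job $j$ is compatible with both. So (6) gives $\alpha_v=\alpha_w=\alpha_{v'}$.

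After subtracting multiples of the equations (2), we may therefore assume that $\alpha$ vanishes outside $K$. For each $u\in K$, a schedule containing $u$ now gives $\alpha_u=\beta$. Thus every equation satisfied by the nonempty face $F(K)$ is a linear combination of (2) and $x(K)=1$. Since $P$ satisfies (2), we get $\dim F(K)\ge\dim P-1$, and $F(K)$ is a facet. $\square$

To decide which of the inequalities (3) and (5) define facets, we now only have to look for partners.

**Theorem 3.** *Let $n\ge2$ and $|T|\ge(n+6)p_{\max}$. Constraint (3) for period $t$ defines a facet of $P$ if and only if $t=|T|$ or two different jobs can end at $t$.*

**Proof.** A placement outside the clique ends before $t$ or starts after $t$. In the first case, $(k,t)$ is a partner for any other job $k$. The second case arises only if $t<|T|$. A partner of $(j,t+1)$ is precisely a placement of another job that ends at $t$, and it is also a partner of every $(j,s)$ with $s>t$. Such a placement exists for every $j$ if and only if two jobs can end at $t$. $\square$

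Thus, for $t<|T|$, it does not suffice that one job can end at $t$, which is the condition in [1, Theorem 4].

For a GSW inequality with parameters $i,t_1,t_2$, define

$$\sigma=\min\{s>t_1:\ s\in A_{j,t_2}\text{ for some }j\ne i\}.$$

Since $t_2\in A_{j,t_2}$ for every $j$, we have $t_1<\sigma\le t_2$.

**Theorem 4.** *Let $|T|\ge(n+6)p_{\max}$ and $t_1\in R_{i,t_2}$. The GSW inequality (5) defines a facet of $P$ if and only if both of the following hold:*

(a) *$t_2=|T|$, or $R^=_{i,t_2}$ contains a period $s\le t_1$;*

(b) *job $i$ can end at some period in $[t_1,\sigma-1]$.*

**Proof.** The clique $K=K(i,t_1,t_2)$ contains $(i,t_2)$ and some $(k,t_1)$ with $k\ne i$, so Theorem 2 applies. There are four kinds of placements outside $K$.

1. Placements of job $i$ that end before $t_1$. These have the partner $(k,t_1)$.
2. Placements of other jobs that end before $t_2$. These have the partner $(i,t_2)$.
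3. Placements of job $i$ that start after $t_2$.
4. Placements of other jobs that start after $t_1$ and end at $t_2$ or later.

No member of $K$ starts after $t_2$. So a partner of a placement of kind 3 or 4 must end before that placement starts.

Kind 3 is empty if $t_2=|T|$. Otherwise its earliest placement is $(i,t_2+1)$. A partner of this placement is precisely a member of $K$ of another job that ends at $t_2$, and it serves all of kind 3. So all placements of kind 3 have partners if and only if (a) holds.

An earliest placement of kind 4 starts at $\sigma\le t_2$. A partner of it ends before $t_2$, so it belongs to job $i$ and ends in $[t_1,\sigma-1]$. Conversely, any placement of job $i$ that ends there lies in $K$ and serves all of kind 4. So all placements of kind 4 have partners if and only if (b) holds. $\square$

**Corollary 5.** *Let $|T|\ge(n+6)p_{\max}$ and $t_1\in R^=_{i,t_2}$. Then (5) defines a facet of $P$ if and only if (b) holds. In particular, it does so whenever job $i$ can end at $t_1$.*

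**Proof.** Condition (a) holds with $s=t_1$. $\square$

For fixed processing times $p_{j,s}=p_j$, job $i$ can end at every $t_1\ge p_i$, so (A) can fail only near the beginning of the timespan. For time-dependent processing times it can fail anywhere.

**Example.** Let $n\ge2$ and $|T|\ge2(n+6)$, and fix a job $i$ and a period $t<|T|$. Let all processing times be 2, except that $p_{i,t-1}=1$ if $t>1$. Then $t\in R^=_{i,t+1}$, so (A) asserts that the GSW inequality

$$\sum_{j\in J}x_{j,t}+x_{i,t+1}\le1$$

defines a facet. However, constraint (3) for period $t+1$ reads

$$\sum_{j\in J}x_{j,t}+\sum_{j\in J}x_{j,t+1}\le1.$$

It defines a proper face that contains the face of the GSW inequality. The containment is strict, as is shown by any schedule that starts a job $j\ne i$ at $t+1$. So the GSW inequality does not define a facet. The step of [1] that fails is its identity (12), which is asserted there by analogy.

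We turn to (B). The choice of parameters in the next lemma resembles the one used for separation in [1, Lemma 7].

**Lemma 6.** *Let $K$ be a clique containing placements of at least two jobs. Let $(i,t_2)$ be a latest-starting member of $K$, and let $(k,t_1)$ be a latest-starting member among those with $k\ne i$. Then $K\subseteq K(i,t_1,t_2)$, and either $t_1=t_2$ or $t_1\in R_{i,t_2}$.*

**Proof.** A member of job $i$ starts by $t_2$ and overlaps $(k,t_1)$, so it meets $[t_1,t_2]$. A member of any other job starts by $t_1$ and overlaps $(i,t_2)$, so it contains $[t_1,t_2]$. Applied to $(k,t_1)$, this also gives the last assertion. $\square$

**Theorem 7.** *Let $|T|\ge(n+6)p_{\max}$, and let $x(K)\le1$ define a facet of $P$. If $K$ contains placements of at least two jobs, then this inequality is a constraint (3) or a GSW inequality. Otherwise, it defines the same facet as a constraint $x_v\ge0$.*

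**Proof.** In the first case $K$ is a maximal clique by Theorem 2, so the inclusion in Lemma 6 is an equality.

In the second case $K\subseteq\{j\}\times T$ for some job $j$. Since the face is proper, (2) shows that some placement $v$ of job $j$ lies outside $K$, and that $x_v=0$ on the facet. The face $\{x\in P:x_v=0\}$ is proper, because $v$ lies in a schedule. So it equals the facet. $\square$

**Remark.** The second case does occur. By (2), the inequality $\sum_{s\ne t}x_{j,s}\le1$ is equivalent to $x_v\ge0$ for $v=(j,t)$. Suppose that $\alpha x=\beta$ on the nonempty proper face $x_v=0$. For placements $w,w'\ne v$ of one job, take $S$ avoiding $v,w,w'$. Comparing $S[w]$ with $S[w']$ gives $\alpha_w=\alpha_{w'}$. So the equation is a combination of (2) and $x_v=0$, and the face is a facet, as also shown in [1, Theorem 3].

## 3. Separation of GSW inequalities

Lemma 6 also yields the separation bound of [1, Theorem 8], with no assumption on $|T|$.

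**Theorem 8.** *Let $x\ge0$ satisfy (2) and (3), and let $x$ be given by its values on its support $Q$. In $O(|Q|^3)$ arithmetic operations, one can find a GSW inequality violated by $x$ or conclude that none exists.*

**Proof.** Suppose that $x(K)>1$ for the clique $K$ of a GSW inequality. Then $x(K\cap Q)>1$, so by (2) the clique $K\cap Q$ involves at least two jobs. Lemma 6 gives $(i,t_2),(k,t_1)\in Q$ with $k\ne i$, $t_1\in A_{k,t_2}$ and $x(K(i,t_1,t_2))>1$. By (3) we have $t_1<t_2$.

It therefore suffices to test the pairs $(i,t_2),(k,t_1)\in Q$ with $k\ne i$, $t_1<t_2$ and $t_1\in A_{k,t_2}$. There are at most $|Q|^2$ such pairs. Each specifies a GSW inequality, which can be evaluated in one pass through $Q$. $\square$
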